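\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defini}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Linear Bandit Problems with Unknown Structure:\\ The Attainable Oracle Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for low-rank and other structured linear bandits usually assume that the structure is known and holds exactly. We determine what is possible without these assumptions. Given a penalty function $b$, we ask whether one algorithm can guarantee regret $\inf_\theta\{b(\theta)+T\|\theta^*-\theta\|\}$ at every parameter $\theta^*$. For adaptively chosen arm sets, we give an explicit geometric condition on the sublevel sets of $b$ that is sufficient and, under a mild normalization, necessary. The two directions match up to powers of $\log T$, for every horizon and with no dependence on the ambient dimension. For $d\times d$ matrices, sublinear regret bounds $b_1\le b_2\le\cdots$ for ranks $1,2,\ldots$ are simultaneously attainable exactly when $b_1b_r\gtrsim d^3rT$ for all $r$. In particular, an algorithm with regret $d^{3/2}\sqrt{rT}$ on rank-$r$ matrices cannot do better at any single matrix of operator norm at least $1/2$. A fixed arm set behaves differently. There we attain $\widetilde O(d^{3/2}\sqrt{rT})$ for all ranks at once, including with generalized linear rewards.
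\end{abstract}

\section{Introduction}
Structure makes high-dimensional bandits cheaper to learn. Suppose that arms are $d\times d$ matrices and the mean reward of $X$ is $\ip X{\Theta^*}$. Ignoring structure gives regret $\widetilde O(d^2\sqrt T)$ \cite{aps11}. If $\Theta^*$ has rank $r$, the LowLOC algorithm of Lu, Meisami and Tewari \cite{lmt} achieves $\widetilde O(d^{3/2}\sqrt{rT})$.

LowLOC must be told $r$, and its guarantee requires the rank constraint to hold exactly. In applications one usually has only a range of plausible models, none of them exact. Statistics handles this with \emph{oracle inequalities}. Each parameter $\theta$ receives a penalty $b(\theta)$, and a single procedure performs as well as the best compromise between penalty and approximation error. For regression, Kraft's inequality provides a standard test of whether a penalty is large enough. We ask for the corresponding test in bandits.
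\begin{center}\emph{Which regret guarantees can one linear bandit algorithm satisfy simultaneously?}\end{center}

Our contributions are the following.
\begin{enumerate}
\item We define a complexity $\cC(V,\eps)$, which measures the entropy that remains in a set $V$ after a subspace is factored out. We call $b$ \emph{admissible} if
\[
\cC(\{\theta:b(\theta)\le\eps T\},\eps)\le\eps\inf b\qquad\text{for all }\eps>0 .
\]
For every admissible penalty, we construct an algorithm that attains the oracle inequality up to logarithms (Theorem~\ref{thm:upper}). No dimension factor multiplies the approximation error.
\item We show that admissibility is necessary, up to logarithms, when arm sets are chosen adaptively (Theorem~\ref{thm:lower}). The sublevel sets of $b$ need no convexity, symmetry or algebraic structure.
\item We determine the price of an unknown rank (Theorem~\ref{thm:rank}). Optimal regret at rank one forces regret $\min\{T,d^{3/2}r\sqrt T\}$ at rank $r$. Keeping the bound $d^2\sqrt T$ for all matrices rules out any worst-case gain from low rank.
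\item For a fixed arm set, which is the setting of \cite{lmt}, we attain their linear and generalized linear rates without knowing the rank (Theorem~\ref{thm:fixed}).
\end{enumerate}
Our lower bounds use adaptive arm sets. They do not settle the minimax regret for a fixed arm set. Like LowLOC, our algorithms are not computationally efficient.

\section{Related Work}
Online-to-confidence-set conversion \cite{aps12}, combined with exponential weights on a covering \cite{lmt}, gives regret $\widetilde O(\sqrt{DmT})$ for a known class of entropy $m$ in dimension $D$. LowOFUL \cite{jun} instead exploits a known subspace close to the parameter. Our complexity $\cC$ combines these two kinds of approximation. Other bounds for known structure appear in \cite{jsb,lh,kang,jzj}. The decision-estimation coefficient \cite{dec} applies far more generally, but its upper and lower bounds differ by an estimation complexity, which is polynomial here.

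Attainable comparator-dependent bounds under full information are studied in \cite{frs}. Under bandit feedback, Pareto frontiers are known for multi-armed bandits \cite{lat}, for the worst case over nested policy classes \cite{mz}, and for nested linear models \cite{zn}. Corralling and regret balancing \cite{corral,balance} give general upper bounds. For unknown sparsity $s$ and adaptive arm sets, \cite{jjc} obtain $\widetilde O(s\sqrt{DT})$. These lower bounds concern particular hierarchies of models. Ours applies to the hierarchy that the user specifies.

Jin \cite{jin} recently proved sharp bounds for unstructured linear bandits with $K$ adaptively chosen arms. His lower bound builds arm sets from a Gaussian posterior. We also build them from posteriors, but we must first find a suitable prior inside an arbitrary set.

Our algorithm borrows the two-level ridge of \cite{jun}, optimal design \cite{kw}, layered elimination \cite{auer}, gap-dependent exploration probabilities \cite{fr}, and Catoni's influence function \cite{catoni}. Retiring a misspecified learner is a familiar step in model selection \cite{balance}.

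\section{Preliminaries}
\subsection{Linear Bandit}
Let $\B$ be the Euclidean unit ball of $\R^D$. Matrices carry the Frobenius norm. The horizon $T\ge2$ is known and the parameter $\theta^*\in\B$ is not. In round $t$ the environment presents a nonempty compact set $\cX_t\subset\B$, which may depend on the past. The learner chooses $X_t\in\cX_t$ and observes $y_t=\ip{X_t}{\theta^*}+\eta_t$. The noise is conditionally centered and $1$-sub-Gaussian. Define
\[
\Delta_t(x)=\max_{x'\in\cX_t}\ip{x'-x}{\theta^*},\qquad
R_T(\theta^*)=\sup_{\text{environments}}\E\sum_{t=1}^T\Delta_t(X_t).
\]

\subsection{Oracle Inequalities}
A \emph{penalty} is a function $b:\B\to[\sqrt T,\infty]$ with $b_*:=\inf b<\infty$. Its \emph{oracle bound} is
\[
\bar b(\theta^*)=\inf_{\theta\in\B}\{b(\theta)+T\|\theta^*-\theta\|\}.
\]
For a nonempty set $V\subset\B$ and a subspace $L$, let $N(V,L,\eps)$ be the least size of a set $F$ with $V\subset F+L+\eps\B$. Put
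\[
H_k(V,\eps)=\min_{\dim L\le k}\log N(V,L,\eps),\qquad
\cC(V,\eps)=\max_{k\ge0}\,(k+1)H_k(V,\eps),
\]
and $\cC(\emptyset,\eps)=0$. Thus $H_0$ is ordinary metric entropy and $\cC\le DH_0$. Passing to a subset or an orthogonal projection of $V$ cannot increase $\cC$.

\begin{defini}
A penalty $b$ is \emph{admissible} if $\cC(\{b\le\eps T\},\eps)\le\eps b_*$ for every $\eps>0$.
\end{defini}

The proofs will justify the following reading. Average regret $\eps$ on $V$ requires about $\cC(V,\eps)/\eps^2$ exploratory rounds. Each costs about $\eps$, and even the smallest penalty must cover the total.

The subspace in the definition matters. Consider $d\times d$ matrices $u\mathbf1^\top+\mathbf1v^\top+S$, where $S$ has at most $s$ nonzero entries. Factoring out the row and column effects gives $\cC=\widetilde O(sd^2)$, whereas $DH_0$ is at least of order $d^3$ for small $\eps$.

\paragraph{Other notations.} We write $\ell=\log(eT)$, and $P_L$ for the orthogonal projection onto $L$. The letter $C$ denotes an absolute constant that may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

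\section{An Algorithm for Every Admissible Penalty}
\begin{thm}[Sufficiency]\label{thm:upper}
If $b$ is admissible, then Algorithm~\ref{alg} satisfies
\[
R_T(\theta^*)\le C\ell^6\,\bar b(\theta^*)\qquad\text{for every }\theta^*\in\B .
\]
\end{thm}
The algorithm has two components, described below.

\subsection{Online Prediction for All Arms}
The first component predicts the rewards of all available arms from occasional samples. In round $t$ it receives a compact set $\cA_t\subset\B$. It outputs a linear function $\hat f_t$ and a distribution on $\cA_t$. Then, with conditional probability $p$, it draws an arm from this distribution and observes the reward. It may be stopped at any stopping time.

\begin{lemma}[Uniform prediction]\label{lem:pred}
Suppose $\cC(V,\eps)\le T$. There is such a predictor for which, whenever $\theta^*\in V+\eps\B$, with probability at least $1-1/T$,
\[
\sum_t\max_{x\in\cA_t}\big(\hat f_t(x)-\ip x{\theta^*}\big)^2\le C\ell^4\Big(\frac{\cC(V,\eps)}p+\eps^2T\Big).
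\]
\end{lemma}
The predictor splits every arm into $O(\ell)$ pieces of bounded norm. Piece $j$ is orthogonal to the best subspace of dimension $2^j-1$, and its reward can be estimated with variance about $2^j$. Exponential weights on a covering modulo that subspace then costs about $2^jH_{2^j-1}\le\cC$.

\subsection{Monitors}
Let $\eps_j=2^{-j}$ and $V_j=\{b\le\eps_jT\}$. Let $j_*$ be the largest $j\ge0$ with $V_j\ne\emptyset$, so $j_*=O(\ell)$. If there is no such $j$, Theorem~\ref{thm:upper} holds for any algorithm.

\emph{Monitor} $j$ runs $j+1$ copies of the predictor for $(V_j,\eps_j)$, indexed by $s=0,\ldots,j$. In each round it sets $\cA^0=\cX_t$, gives $\cA^s$ to copy $s$, receives $\hat f^s$, and forms
\[
\cA^{s+1}=\Big\{x\in\cA^s:\hat f^s(x)\ge\max_{\cA^s}\hat f^s-2^{-s}\Big\}.
\]
It reports two objects.
\begin{itemize}
\item The estimated gap $\hat\Delta_{t,j}(x)=2^{-s}$, where $s\le j$ is the last layer containing $x$.
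\item A distribution $\pi_{t,j}$, which picks $s$ with probability $2^s/(2^{j+1}-1)$ and lets copy $s$ draw the arm.
\end{itemize}
The algorithm mostly follows the monitor with the strongest assumptions. The other monitors receive just enough samples to notice when it plays badly. Below, $\pi[g]$ denotes $\E_{x\sim\pi}g(x)$.

\begin{algorithm}[h]
\caption{Linear Bandit with Monitored Online Computation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, penalty $b$, a sufficiently large absolute constant $C_0$.
\STATE For $j=0,\ldots,j_*$, set $\beta_j=b_*/(2\eps_jT)$ and $E_j=C_0\ell^5\eps_jT$. Declare every monitor live.
\FOR{$t=1,\ldots,T$}
\STATE Obtain $\hat\Delta_{t,j}$ and $\pi_{t,j}$ from every live monitor $j$.
\STATE Select at most one live monitor, choosing $j$ with probability $\beta_j$. (Note that $\sum_j\beta_j\le1$.)
\STATE If $j$ is selected, play from $\pi_{t,j}$ and give the reward to the copy that drew the arm.
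\STATE If none is selected, play from $\pi_{t,j}$ for the largest live $j$ and update no copy.
\STATE Retire each $j$ for which some live $i<j$ has $\sum_{u\le t}\pi_{u,j}[\hat\Delta_{u,i}]>3E_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Lower Bound for General Penalties}
\begin{assumption}\label{ass}
The penalty attains its minimum at some $\theta_0$ with $\|\theta_0\|\ge1/2$. Moreover, some unit vector $e$ is orthogonal to $\{b<\infty\}$.
\end{assumption}
Some condition like the first is needed, because regret at $\theta_0=0$ is always zero. It holds for penalties based on rank or sparsity. The second condition can always be arranged by appending one coordinate. This changes neither admissibility nor Theorem~\ref{thm:upper}, and it asks the oracle inequality to tolerate a small effect from one omitted feature.

\begin{thm}[Necessity]\label{thm:lower}
Let $b$ satisfy Assumption~\ref{ass} and let $\lambda\ge1$. If some algorithm has $R_T(\theta^*)\le\lambda\bar b(\theta^*)$ for all $\theta^*\in\B$, then $C\lambda^2\ell^5\,b$ is admissible.
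\end{thm}

The proof finds several priors inside a sublevel set and prevents the learner from telling them apart.

\begin{defini}
Let $q\ge1$ be an integer and $h\ge\log2$. A \emph{$(q,h,\rho,\tau)$-hard family} in a set $U$ consists of at most $q$ finitely supported distributions $\nu_i$ on $U$, with weights $p_i$ summing to one, such that:
\begin{enumerate}
\item each $\nu_i$ is supported in a ball of radius $\rho$;
\item for every subspace $W$ of dimension at most $3q$, the indices with $\nu_i(W+\tau\B)>e^{-h}$ have total weight at most $1/10$.
\end{enumerate}
\end{defini}

\begin{lemma}[Existence of hard families]\label{lem:hard}
The following holds for every sufficiently large absolute constant $C_1$. Suppose $U\subset\B$ and
\begin{equation}\label{eq:large}
T\ge C_1^2,\qquad 1/T\le\eps\le1,\qquad \cC(U,\eps)\ge C_1\ell^5 .
\end{equation}
Then some orthogonal projection $PU$ contains a hard family with
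\[
\rho\ge\frac\eps2,\qquad \tau\ge\frac\rho{C_1\sqrt\ell},\qquad qh\ge\frac{\min\{\cC(U,\eps),T^2\}}{C_1\ell^4}.
\]
\end{lemma}

Fix such a $C_1$ and put $\alpha=1/(30C_1\sqrt\ell)$. The environment will offer one safe arm and a ball of exploratory arms. The ball is orthogonal to the current posterior mean of every $\nu_i$. As a result, the history has exactly the same law under each prior as under a chosen parameter $\theta_0$.

\begin{lemma}[Forced exploration]\label{lem:game}
Assume \eqref{eq:large}. Let $\theta_0,x_0\in\B$ and $0<c\le\alpha\eps$ satisfy $\ip{x_0}\theta=c$ for all $\theta\in U\cup\{\theta_0\}$. If an algorithm has $R_T\le\alpha\eps T$ on $U$, then
\[
R_T(\theta_0)\ge\frac{c\,\cC(U,\eps)}{3C_1\ell^4\eps^2}.
\]
\end{lemma}

\section{Low-rank Bandit with Unknown Rank}
Let $d_1,d_2\ge2$ and $1\le r\le\min\{d_1,d_2\}$. Write $S_r$ for the $d_1\times d_2$ matrices in $\B$ of rank at most $r$, and $\Theta_r^*$ for a best rank-$r$ approximation of $\Theta^*$. Put
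\[
\Gamma_r=d_1d_2(d_1+d_2)r .
\]
For square matrices, $\sqrt{\Gamma_rT}$ is the rate of LowLOC.

\subsection{Adaptive Arm Sets}
\begin{thm}[Price of an unknown rank]\label{thm:rank}\leavevmode
\begin{enumerate}
\item[(a)] Let $\sqrt T\le b_1\le b_2\le\cdots$ satisfy $b_1b_r\ge\Gamma_rT$ whenever $b_r<T$. Then one algorithm achieves
\[
R_T(\Theta^*)=\widetilde O\Big(\min_r\big\{b_r+T\|\Theta^*-\Theta_r^*\|_F\big\}\Big)\qquad\text{for all }\Theta^*\in\B .
\]
\item[(b)] Suppose an algorithm has $R_T\le b_r$ on $S_r$, where $\sqrt T\le b_r\le\alpha T/16$. Then every $\Theta_0\in\B$ with $\|\Theta_0\|_{\rm op}\ge1/2$ satisfies
\[
R_T(\Theta_0)+\sqrt T=\widetilde\Omega(\Gamma_rT/b_r).
\]
\end{enumerate}
\end{thm}
Part (b) needs neither Assumption~\ref{ass} nor robustness to approximation. Taking $\Theta_0$ of rank one shows that the condition in (a) is necessary up to logarithms. Taking $b_r=\widetilde O(\sqrt{\Gamma_rT})$ shows that an algorithm with this guarantee can be made to pay it at \emph{every} such $\Theta_0$.

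\subsection{A Fixed Arm Set and Generalized Linear Rewards}
Now suppose $\cX_t=\cX$ for all $t$, and $y_t=\mu(\ip{X_t}{\Theta^*})+\eta_t$. The link $\mu$ is known and satisfies $0<\kappa_\mu\le\mu'\le L_\mu$ on $[-1,1]$.

\begin{thm}[Adaptation on a fixed arm set]\label{thm:fixed}
There is an algorithm, which is not given the rank, whose expected regret is $\widetilde O(\sqrt{\Gamma_rT})$ for every $r$ and every $\Theta^*\in S_r$. The hidden constant depends only on $\kappa_\mu$ and $L_\mu$.
\end{thm}
With a fixed arm set, a fitted model can be checked cheaply by pulling the same arms repeatedly. The environment of Lemma~\ref{lem:game} prevents this by withdrawing a direction as soon as a posterior mean moves along it.

\section{Conclusion \& Future Work}
Up to logarithms and Assumption~\ref{ass}, one entropy inequality decides which oracle inequalities hold for linear bandits with adaptive arm sets. For matrices it gives the price of an unknown rank. With a fixed arm set, the rate of LowLOC is available for all ranks at no such price.

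We leave three questions. The first is to find a necessary and sufficient condition for fixed arm sets. The second is to incorporate a bound on the number of arms, as in \cite{jin}. The third is to extend the dimension-free Theorem~\ref{thm:upper} to nonlinear links.

\appendix
\section{Proof for Theorem~\ref{thm:upper}}
\begin{lemma}[Regularized design]\label{lem:design}
Let $\cA\subset\B$ be compact and $\dim L\le2k$. There is a distribution on $\cA$, with second moment matrix $\Sigma$, such that $W=\Sigma+P_{L^\perp}/k$ satisfies $x\in\operatorname{range}W$ and $x^\top W^+x\le3k$ for all $x\in\cA$.
\end{lemma}
\begin{proof}
Work in the space $\spn\cA+L^\perp$ and maximize $\log\det W$ over distributions. The maximum is finite and attained. First-order optimality gives $x^\top W^{-1}x\le\tr(W^{-1}\Sigma)$ on $\cA$.

Let $W'=\Sigma+I/k$. The matrix $\Sigma^{1/2}(W^{-1}-W'^{-1})\Sigma^{1/2}$ lies between $0$ and $I$ and has rank at most $\dim L$. Also $\tr(W'^{-1}\Sigma)\le k\tr\Sigma\le k$. Hence $\tr(W^{-1}\Sigma)\le3k$.
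\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
Write $\cC=\cC(V,\eps)$ and $k_j=2^j$. Let $J$ be the least integer with $H_{k_J-1}(V,\eps)=0$. If $J=0$, one known point is within $2\eps$ of $\theta^*$, and we predict with it. Otherwise $k_j\le\cC/\log2$ for $j<J$, so $J=O(\ell)$.

Let $L_j$ be the sum of subspaces attaining $H_{k_0-1},\ldots,H_{k_j-1}$. Then $\{0\}=L_0\subset\cdots\subset L_J$ and $\dim L_j\le2k_j$. There are finite sets $F_j$ with
\[
V\subset F_j+L_j+\eps\B,\qquad k_j\log|F_j|\le\cC,\qquad |F_J|=1 .
\]
Projecting onto $L_j^\perp\cap\B$, we may assume $F_j\subset\B$. Fix $f_j^*\in F_j$ with $\dist(\theta^*-f_j^*,L_j)\le2\eps$.

\paragraph{Splitting the arms.} Fix a round and omit its index. For $1\le j\le J$, apply Lemma~\ref{lem:design} to $(\cA,L_j,k_j)$ to obtain $\Sigma_j$ and $W_j$. Set $\Sigma_0=0$ and $W_0=I$. Define
\[
\Phi_j=k_j^{-1}P_{L_j^\perp}W_j^+,\qquad |x|_j^2=k_j^{-1}x^\top W_j^+x .
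\]
Then $\Phi_0=I$, and $|x|_j^2\le3$ on $\cA$. For $x\in\spn\cA$,
\begin{equation}\label{eq:phi}
\Phi_jx=x-\Sigma_jW_j^+x\in L_j^\perp,\qquad \|\Phi_jx\|\le|x|_j .
\end{equation}
The inequality uses $P_{L_j^\perp}/k_j\preceq W_j$.

For $j<J$, let $Q_j$ be a symmetric matrix that maps $\B$ onto the ellipsoid
\[
\{x\in\spn\cA:|x|_j^2+|x|_{j+1}^2\le6\},
\]
which contains $\cA$. Put $M_j=((\Phi_j-\Phi_{j+1})Q_j)^\top$. By \eqref{eq:phi}, $M_j$ vanishes on $L_j$ and $\|M_j\|_{\rm op}^2\le12$. Given estimates $\hat\theta_j$, we predict
\[
\hat f(x)=\sum_{j<J}\ip{(\Phi_j-\Phi_{j+1})x}{\hat\theta_j}+\ip{\Phi_Jx}{f_J^*}.
\]
Here $f_J^*$ is known, since $F_J$ is a singleton. The pieces of $x$ sum to $x$, so
\begin{equation}\label{eq:sup}
\max_{x\in\cA}|\hat f(x)-\ip x{\theta^*}|\le\sum_{j<J}\|M_j(\hat\theta_j-\theta^*)\|+2\sqrt3\,\eps .
\end{equation}

\paragraph{Sampling.} Draw $i$ uniformly from $\{1,\ldots,J\}$, draw $X$ from the $i$-th design, and observe $y$. Set
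\[
Z_j=Jy\,Q_j\big(\mathbf1\{i=j+1\}W_{j+1}^+-\mathbf1\{i=j\}W_j^+\big)X .
\]
By \eqref{eq:phi}, $\E Z_j=M_j\theta^*$. Since $\E[y^2\mid i,X]\le2$ and $\Sigma_j\preceq W_j$, every vector $a$ satisfies
\begin{equation}\label{eq:var}
\E\ip a{Z_j}^2\le2Jk_{j+1}\big(|Q_ja|_j^2+|Q_ja|_{j+1}^2\big)\le24Jk_j\|a\|^2 .
\end{equation}

\paragraph{Weights.} Fix $j<J$ and omit this index too. Keep weights $w(f)$ on $F$, initially one, and let $\hat\theta$ be the weighted average. Put $\eta=1/(576Jk)$. When a sample arrives, multiply $w(f)$ by the positive number $1+\zeta_f+\zeta_f^2/2$, where
\[
\zeta_f=\eta\big(\|M\hat\theta-Z\|^2-\|Mf-Z\|^2\big)=\eta\ip{a_f}{2Z-Mf-M\hat\theta},\qquad a_f=M(f-\hat\theta).
\]
By \eqref{eq:var} and $\|Mf+M\hat\theta\|^2\le48$,
\[
\E\zeta_f^2\le\eta^2(192Jk+96)\|a_f\|^2\le\eta\|a_f\|^2/2 .
\]
The weighted average of $a_f$ is zero. Hence the weighted average of $\zeta_f$ equals that of $-\eta\|a_f\|^2$, and $\sum_fw(f)$ is a supermartingale.

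Let $u_t=\|M(\hat\theta-\theta^*)\|$ and $v_t=\|M(f^*-\theta^*)\|$ in round $t$, so $v_t^2\le48\eps^2$. We have $\E\zeta_{f^*}=\eta(u_t^2-v_t^2)$ and $\|a_{f^*}\|^2\le2u_t^2+2v_t^2$. Therefore
\[
\E[-\zeta_{f^*}+\zeta_{f^*}^2/2]\le-\tfrac\eta2(u_t^2-3v_t^2).
\]
For all real $z$, $(1+z+z^2/2)^{-1}\le1-z+z^2/2$. Since a sample arrives with probability $p$, the process
\[
w(f^*)^{-1}\exp\Big(\frac{p\eta}2\sum_t(u_t^2-3v_t^2)\Big)
\]
is also a supermartingale. Apply Ville's inequality to both processes with $\delta=1/(2JT)$. With probability at least $1-2\delta$,
\[
\sum_tu_t^2\le144\eps^2T+\frac{2(\log|F|+2\log(1/\delta))}{p\eta}\le144\eps^2T+\frac{C\ell^2\cC}p .
\]
A union bound over $j$, and Cauchy--Schwarz in \eqref{eq:sup}, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regret never exceeds $2T$, so assume $\bar b(\theta^*)<T$. Call monitor $j$ \emph{valid} if $\theta^*\in V_j+\eps_j\B$. The valid indices form an interval $\{0,\ldots,m\}$. It contains every $j$ with $\eps_jT>\bar b(\theta^*)$, so $\eps_mT\le2\bar b(\theta^*)$.

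\paragraph{One monitor.} Fix $j$ and $t$. Let $\xi_s$ be the largest prediction error on $\cA^s$, and let $v_s=\max_{x\in\cA^s}\ip x{\theta^*}$. Always $v_s-v_{s+1}\le2\xi_s$, and this difference is zero when $2\xi_s\le2^{-s}$. Thus $v_s-v_{s+1}\le2^{s+2}\xi_s^2$.

An arm $x\in\cA^{s+1}$ satisfies
\[
v_s-\ip x{\theta^*}\le2^{-s}+2\xi_s\le2^{1-s}+2^s\xi_s^2 .
\]
An arm $x\in\cA^s\setminus\cA^{s+1}$ satisfies
\[
\Delta_t(x)\ge2^{-s}-2\xi_s\ge2^{-s-1}-2^{s+1}\xi_s^2 .
\]
With $e_{t,j}=\eps_j+4\sum_{s<j}2^s\xi_s^2$, these inequalities give
\begin{equation}\label{eq:gap}
\Delta_t\le4\hat\Delta_{t,j}+e_{t,j},\qquad \hat\Delta_{t,j}\le2\Delta_t+e_{t,j}\qquad\text{on }\cX_t .
\end{equation}
By construction, $\pi_{t,j}[\hat\Delta_{t,j}]\le(j+1)\eps_j$.

While monitor $j$ is live, copy $s$ receives a sample with a fixed probability $p\ge2^sb_*/(4T)$. Admissibility gives $\cC(V_j,\eps_j)\le\eps_jb_*\le T$. If $j$ is valid, Lemma~\ref{lem:pred} therefore yields $2^s\sum_t\xi_s^2\le C\ell^4\eps_jT$. So, outside an event of probability $C\ell^2/T$, every valid monitor satisfies
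\begin{equation}\label{eq:good}
\sum_te_{t,j}\le E_j,\qquad \sum_t\pi_{t,j}[\Delta_t]\le2E_j ,
\end{equation}
where the sums run over its lifetime.

\paragraph{Combining monitors.} Assume \eqref{eq:good}. For $i<j\le m$, as long as both monitors are live, \eqref{eq:gap} gives
\[
\sum_t\pi_{t,j}[\hat\Delta_{t,i}]\le4E_j+E_i\le3E_i .
\]
Hence no valid monitor is ever retired. We bound the conditional expected regret contributed by each monitor.
\begin{itemize}
\item A monitor $j<m$ is played with probability $\beta_j$. It contributes at most $2\beta_jE_j=C_0\ell^5b_*$.
\item Monitor $m$ contributes at most $2E_m$.
\item A monitor $j>m$ has $\sum_t\pi_{t,j}[\hat\Delta_{t,m}]\le3E_m+1\le4E_m$ over its lifetime. By \eqref{eq:gap}, it contributes at most $17E_m$.
\end{itemize}
The exceptional event contributes $O(\ell^2)$. The total is at most $C\ell^6(b_*+\eps_mT)\le C\ell^6\bar b(\theta^*)$.
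\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Write $\cC=\cC(U,\eps)$. Let $k_0=\lceil C_2\ell^2\rceil$ and $m_0=C_2\ell^3$, where $C_2$ is a large absolute constant. We take $C_1$ large in terms of $C_2$. In particular, $k_0\le T^2$.

\paragraph{Step 1: choosing a dimension.} We find $k\in[k_0,T^2]$ such that $m:=H_k(U,\eps/2)$ satisfies
\begin{equation}\label{eq:km}
m\ge\log2,\qquad km\ge\tfrac12\min\{\cC,T^2\}.
\end{equation}
Let $k'$ attain the maximum defining $\cC$. If $k'\ge k_0$, take $k=\min\{k',T^2\}$. If $k'<k_0$, cover the unit ball of the subspace attaining $H_{k_0}(U,\eps/2)$ at radius $\eps/2$. This gives
\[
\cC/k_0\le H_0(U,\eps)\le H_{k_0}(U,\eps/2)+k_0\log(5/\eps).
\]
By \eqref{eq:large}, $k=k_0$ then works.

\paragraph{Step 2: choosing a scale.} Put $z=\lceil\log_2(2/\eps)\rceil=O(\ell)$ and $k_1=\lfloor k/z\rfloor$. Let $m'=m$ if $m\ge m_0$, and $m'=\log2$ otherwise. We claim that there are a projection $P$, a radius $\rho\ge\eps/2$, and a cover of $PU$ by fewer than $e^{m'}$ balls of radius $\rho$, with the following property.
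\begin{quote}
$(*)$ For every subspace $L\subset\operatorname{range}P$ of dimension at most $k_1$, some ball $B'$ in the cover has $N(PU\cap B',L,\rho/2)\ge e^{m'/z}$.
\end{quote}
Start with $P=I$, $\rho=1$ and one ball. If $(*)$ fails for $L$, project out $L$ and halve $\rho$. The number of balls grows by a factor less than $e^{m'/z}$. After $z$ failures we would have $H_k(U,\eps/2)<m'\le m$, a contradiction. This proves the claim.

From now on the ambient space is $\operatorname{range}P$. This loses nothing, because projecting a subspace $W$ onto it only brings $W$ closer to the points of $PU$.

\paragraph{Step 3: the case $m<m_0$.} The cover consists of one ball, with center $u_0$. By $(*)$ we can choose $u_1,\ldots,u_{k_1}\in PU$ so that each $u_i$ is more than $\rho/2$ from $\spn(u_0,\ldots,u_{i-1})$. Let $e_1,\ldots,e_{k_1}$ be the corresponding orthonormal Gram--Schmidt vectors, and put $q=\lfloor k_1/128\rfloor$.

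Given $W$ of dimension at most $3q$, let $W'=W+\R u_0$. Then
\[
\dist(u_i,W)\ge\|P_{W'^\perp}(u_i-u_0)\|>\rho/2-\rho\|P_{W'}e_i\| .
\]
At most $16\dim W'\le k_1/2$ indices have $\|P_{W'}e_i\|\ge1/4$. So the uniform distribution on $u_1,\ldots,u_{k_1}$ is a $(q,\log2,\rho,\rho/4)$-hard family. Since $m<m_0$, it has $qh\ge km/(C\ell^4)$.

\paragraph{Step 4: one component when $m\ge m_0$.} Let $g=\lfloor\log_2k_1\rfloor=O(\ell)$ and $d_j=2^{g-j}-1$. Set
\[
h=\frac m{z(g+1)},\qquad \sigma=\frac\rho{8\sqrt{g+1}},\qquad \tau=\frac\sigma4,\qquad \delta=\frac{\tau^2}{\rho^2},\qquad q=\Big\lfloor\frac{\delta k_1}{60}\Big\rfloor .
\]
For large $C_2$ we have $q\ge1$ and $h\ge600/\delta$. Also $qh\ge km/(C\ell^4)$.

Fix $L$ of dimension at most $k_1$, and write $\bar u=P_{L^\perp}u$. By $(*)$, some ball contains a finite set $Y_0\subset PU$ of at least $e^{(g+1)h}$ points whose projections $\bar u$ are pairwise more than $\rho/2$ apart.

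For $j=0,1,\ldots,g$, look for an affine subspace $A_j\subset L^\perp$ of dimension at most $d_j$ such that
\[
\dist(\bar u,A_j)\le\sigma\sqrt{j+1}
\]
for more than an $e^{-h}$ fraction of $u\in Y_j$. If there is one, let $Y_{j+1}$ consist of those points. Otherwise stop, and let $\nu$ be uniform on $Y_j$. The process must stop. If it did not, $Y_{g+1}$ would contain two points whose projections lie within $\rho/8$ of the single point $A_g$.

If it stops at $j=0$, then $\nu$ alone is the required family, because $3q\le d_0$ and $\tau\le\sigma$. Suppose it stops at $j\ge1$. Let $S\subset L^\perp$ be the direction space of $A_{j-1}$, and let $s=\dim S\le2d_j+1\le k_1$. We prove two facts.

\emph{(i) $s\ge h/\log9$.} A point is an affine subspace, so the stopping rule gives $|Y_j|\ge e^h$. The projections of $Y_j$ onto $S$ are more than $\rho/4$ apart and lie in a ball of radius $\rho$. Comparing volumes gives $|Y_j|\le9^s$.

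\emph{(ii) If $\tr(P_SP_W)\le\delta s/2$, then $\nu(W+\tau\B)\le e^{-h}$.} Split $S=S'\oplus S''$ orthogonally, where $S'$ is spanned by the eigenvectors of $P_SP_WP_S$ with eigenvalue above $\delta$. Then $\dim S'\le\lfloor s/2\rfloor\le d_j$ and $\|P_{S''}P_W\|_{\rm op}\le\sqrt\delta$. Any $u,u'\in Y_j\cap(W+\tau\B)$ satisfy
\[
\|P_{S''}(u-u')\|\le2\rho\sqrt\delta+2\tau=\sigma .
\]
Fix such a $u'$, and let $A=\{w\in A_{j-1}:P_{S''}w=P_{S''}u'\}$. This affine subspace has dimension at most $d_j$, and
\[
\dist(\bar u,A)^2=\dist(\bar u,A_{j-1})^2+\|P_{S''}(u-u')\|^2\le(j+1)\sigma^2 .
\]
The stopping rule now gives (ii).

\paragraph{Step 5: assembling the components.} Repeat Step 4 with $L=S_1\oplus\cdots\oplus S_{i-1}$ to obtain $(\nu_i,S_i,s_i)$, until $\sum_is_i>k_1$. If any repetition stops at $j=0$, we are done. Otherwise the $S_i$ are mutually orthogonal and $\sum_is_i\le2k_1$. By (i), there are at most $2k_1\log9/h\le q$ components.

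Give them weights proportional to $s_i$. If $\dim W\le3q$, then $\sum_i\tr(P_{S_i}P_W)\le3q$. So the indices violating the hypothesis of (ii) have total weight at most $6q/(\delta k_1)\le1/10$. Together with \eqref{eq:km}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Take the family from Lemma~\ref{lem:hard} and lift its support points from $PU$ to $U$. Draw an index $I$ with probabilities $p_i$, and then draw $\theta\sim\nu_I$. Rewards take values $\pm1$ and have mean $\ip{X_t}\theta$, so the noise is $1$-sub-Gaussian. Let $\mathcal H_t$ be the history after round $t$. Given $I=i$, the posterior before round $t$ is
\[
\nu_{t,i}(\theta)\propto\nu_i(\theta)\prod_{u<t}(1+y_u\ip{X_u}\theta).
\]

\paragraph{The environment.} Let $K_t=\sum_ip_i\operatorname{Cov}_{\nu_{t,i}}(P\theta)$, so $\tr K_t\le\rho^2$. Let $W_t\subset\operatorname{range}P$ be spanned by $P\theta_0$, the means $\E_{\nu_{t,i}}P\theta$, and the top $q$ eigenvectors of $K_t$. Then $\dim W_t\le3q$. With $a=\eps/(2\rho)\le1$, offer
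\[
\cX_t=\{x_0\}\cup\{x\in\operatorname{range}P\cap W_t^\perp:\|x\|\le a\}.
\]
This set depends only on past arms and rewards. Call the arms other than $x_0$ \emph{exploratory}.

Given $I$ and the history, $x_0$ has mean reward $c$ and every exploratory arm has mean reward zero. The same holds under $\theta_0$. A binary reward is determined in law by its mean. By induction, the history is independent of $I$ and has the same law as under $\theta_0$. Let $n$ be the expected number of exploratory pulls under this common law. Then $R_T(\theta_0)\ge cn$.

\paragraph{Information.} Pulling $x_0$ reveals nothing about $\theta$. A sign with mean $v$ has relative entropy at most $v^2$ from a fair sign. Every exploratory arm satisfies $x^\top K_tx\le a^2\rho^2/q$. The chain rule therefore gives, for all $t$,
\[
\E\operatorname{KL}(\nu_{t,I}\,\|\,\nu_I)\le \mathrm I(\theta;\mathcal H_T\mid I)\le\frac{n\eps^2}{4q}.
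\]
Suppose that $n\le2qh/(5\eps^2)$, so the right side is at most $h/10$.

Let $G_t=\{\theta:P\theta\in W_t+\tau\B\}$. For any history and any $i$ with $\nu_i(G_t)\le e^{-h}$, the variational formula for relative entropy gives
\[
h\,\nu_{t,i}(G_t)\le\operatorname{KL}(\nu_{t,i}\|\nu_i)+\log(2-e^{-h})\le\operatorname{KL}(\nu_{t,i}\|\nu_i)+0.6h .
\]
The last step uses $h\ge\log2$ and the concavity of $h\mapsto\log(2-e^{-h})$. The remaining indices have conditional probability at most $0.1$, because $I$ is independent of the history. Hence $\Pr(\theta\in G_t)\le0.1+0.1+0.6=0.8$.

\paragraph{Regret.} The best exploratory arm earns $a\dist(P\theta,W_t)$. Its expected reward is therefore at least $a\tau/5\ge3\alpha\eps$. The learner's expected reward is at most $c\le\alpha\eps$. So the regret averaged over the prior is at least $2\alpha\eps T$, contrary to the hypothesis. We conclude that
\[
T\ge n>\frac{2qh}{5\eps^2}\ge\frac{\min\{\cC(U,\eps),T^2\}}{3C_1\ell^4\eps^2}.
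\]
Since $T\ge C_1^2$ and $C_1$ is large, the minimum cannot equal $T^2$. The lemma follows from $R_T(\theta_0)\ge cn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=C_3\lambda^2\ell^5$ with $C_3$ large, and let $V=\{\Lambda b\le\eps T\}$. We must show $\cC(V,\eps)\le\eps\Lambda b_*$. We may assume $\eps<1$ and $V\ne\emptyset$. Then $\eps\ge\Lambda/\sqrt T$, so $T\ge\Lambda^2$ and $\eps\Lambda b_*\ge\Lambda^2$. We may therefore also assume $\cC(V,\eps)\ge C_1\ell^5$.

Put $c=\alpha\eps/(48\lambda)$ and $x_0=c\theta_0/\|\theta_0\|^2+e/2\in\B$. For $\theta\in V$, let
\[
\theta'=(1-6c)\theta+s(\theta)e,
\]
where $s(\theta)$ is chosen so that $\ip{x_0}{\theta'}=c=\ip{x_0}{\theta_0}$. Since $\|\theta_0\|\ge1/2$, we have $|s(\theta)|\le6c$. Hence $\theta'\in\B$ and $\|\theta'-\theta\|\le12c$.

The set $U=\{\theta':\theta\in V\}$ projects onto $(1-6c)V$, so $\cC(U,\eps/2)\ge\cC(V,\eps)$. On $U$, the oracle inequality gives
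\[
R_T\le\lambda(\eps T/\Lambda+12cT)\le\alpha\eps T/2 .
\]
Apply Lemma~\ref{lem:game} at scale $\eps/2$. It gives
\[
\lambda b_*\ge R_T(\theta_0)\ge\frac{c\,\cC(V,\eps)}{C_1\ell^4\eps^2}.
\]
Thus $\cC(V,\eps)\le C\lambda^2\ell^{9/2}\eps b_*\le\eps\Lambda b_*$.
\end{proof}

\section{Proof for Theorem~\ref{thm:rank}}
\begin{lemma}[Symmetric sets]\label{lem:sym}
If $V\subset\B$ is invariant under a compact group of orthogonal maps acting irreducibly on $\R^D$, then
\[
\cC(V,\eps)\ge\frac{D\,H_0(V,4\eps)}{C\log(2D)}.
\]
\end{lemma}
\begin{proof}
Let $k=\lfloor D/2\rfloor$ and let $L$ attain $H_k(V,\eps)$. For a Haar-distributed group element $g$, irreducibility gives $\E P_{gL}=(\dim L/D)I\preceq I/2$.

We use the matrix Hoeffding inequality \cite{tropp}. For $n$ independent centered symmetric $D\times D$ matrices of norm at most one, the top eigenvalue of their sum exceeds $t$ with probability at most $De^{-t^2/(8n)}$. Taking $t=n/4$ and $n=\lceil128\log(2D)\rceil$, we obtain $g_1,\ldots,g_n$ with
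\[
\frac1n\sum_iP_{(g_iL)^\perp}\succeq\frac I4 .
\]
Each $g_iL$ yields a cover of $V$ by $e^{H_k(V,\eps)}$ sets. Two points in one cell of the common refinement differ by at most $2\eps$ modulo every $g_iL$. They are therefore at most $4\eps$ apart. So $H_0(V,4\eps)\le nH_k(V,\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
(a) Use the penalty $b(\Theta)=C_4\ell\,b_{\max\{1,\operatorname{rank}\Theta\}}$ with $C_4$ large. For $\eps<1$, a nonempty sublevel set $\{b\le\eps T\}$ equals some $S_r$, where $\eps\ge C_4\ell b_r/T$. In particular $b_r<T$. The covering bound $H_0(S_r,\eps)\le(d_1+d_2+1)r\log(9/\eps)$ of \cite{cp,lmt} gives
\[
\cC(S_r,\eps)\le C\ell\,\Gamma_r\le C\ell\,b_1b_r/T\le\eps b_* .
\]
So $b$ is admissible, and Theorem~\ref{thm:upper} applies.

(b) Choose orthonormal bases in which $(\Theta_0)_{11}=1/2$, and let $U=\{\Theta\in S_r:\Theta_{11}=1/2\}$. Let $S'$ be the set of $(d_1-1)\times(d_2-1)$ matrices of rank at most $r$ and norm at most one. If $M\in S'$ has leading singular triple $(\sigma,u,v)$, then
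\[
\frac12\begin{pmatrix}1&\sqrt\sigma\,v^\top\\ \sqrt\sigma\,u&M\end{pmatrix}\in U .
\]
So a projection of $U$ contains $\frac12S'$. This set is invariant under left and right orthogonal multiplication. It also contains a ball of radius $1/2$ and dimension $\Omega((d_1+d_2)r)$. Lemma~\ref{lem:sym} and a volume bound give
\[
\cC(U,\eps)\ge\frac{\Gamma_r}{C\log(2d_1d_2)}\qquad\text{for }\eps\le1/16 .
\]

Take $\eps=b_r/(\alpha T)\in[1/T,1/16]$. The assumed range of $b_r$ forces $T\ge C_1^2$. If $\cC(U,\eps)<C_1\ell^5$, then $\Gamma_r=\widetilde O(1)$, and the claim follows from $\sqrt T\ge T/b_r$. Otherwise apply Lemma~\ref{lem:game} with $c=\alpha\eps$ and $x_0=2c\,e_1e_1^\top$. It gives
\[
R_T(\Theta_0)\ge\frac{\alpha^2T\,\cC(U,\eps)}{3C_1\ell^4b_r}=\widetilde\Omega(\Gamma_rT/b_r).\qedhere
\]
\end{proof}

\section{Proof for Theorem~\ref{thm:fixed}}
\begin{proof}
In this proof, constants may depend on $\kappa_\mu$ and $L_\mu$. We may assume that $T$ is large and that $D=d_1d_2\le T$.

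The algorithm works in phases with accuracies $\eps=1/2,1/4,\ldots$. It keeps an active set $\cA$, initially $\cX$. By \cite{kw}, there is a distribution $\pi$ on $\cA$ with $\max_{x\in\cA}\ip xv^2\le D\,\E_\pi\ip Xv^2$ for all $v$. Put
\[
\gamma=\kappa_\mu\eps/\sqrt D,\qquad g_\Theta(x)=\mu(\ip x\Theta)-\mu(\ip x{\Theta^*}).
\]
If $\pi[g_\Theta^2]\le\gamma^2$, then $|\ip x{\Theta-\Theta^*}|\le\eps$ on $\cA$. A completed phase will use at least $\gamma^{-2}$ pulls, so every phase that begins has $\gamma^2=\Omega(1/T)$.

\paragraph{Testing a candidate.} Fix $\Theta\in\B$ and write $g=g_\Theta$. Consider the $G=O(\ell)$ levels $a\in\{\gamma/2,\gamma,2\gamma,\ldots\}$ with $a\le2L_\mu$. At each level, draw $\lceil C\ell Ga^2/\gamma^2\rceil$ arms from $\pi$ and pull each $\lceil C\ell/a^2\rceil$ times. This estimates each value of $g$ to within $a/4$, except with probability $T^{-4}$. Flag an arm if its estimate is at least $3a/4$ in absolute value. Reject $\Theta$ if, at some level, the flagged fraction is at least $\gamma^2/(16Ga^2)$. The test uses $O(\ell^4/\gamma^2)$ pulls.

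Suppose $\pi[g^2]>\gamma^2$. Since $\pi[g^2]\le\gamma^2/4+\sum_a4a^2\pi(|g|\ge a)$, some level has
\[
\pi(|g|\ge a)\ge\frac{3\gamma^2}{16Ga^2}.
\]
Suppose instead $\pi[g^2]\le\gamma^2/(128G)$. By Markov's inequality, every level has
\[
\pi(|g|\ge a/2)\le\frac{\gamma^2}{32Ga^2}.
\]
By Chernoff's bound, the test rejects in the first case and accepts in the second, except with probability $O(T^{-3})$.

\paragraph{Producing candidates.} For $r'=1,2,4,\ldots$, draw $n=\lceil C\ell^2(d_1+d_2)r'/\gamma^2\rceil$ fresh samples from $\pi$. Let $\hat\Theta$ minimize the squared prediction error over a $1/T$-net of $S_{r'}$ contained in $\B$. Test $\hat\Theta$, and stop at the first acceptance.

The excess squared loss of $\Theta$ on one sample is $g_\Theta^2-2\eta g_\Theta$. It has mean $\pi[g_\Theta^2]$ and satisfies Bernstein's condition with variance $O(\pi[g_\Theta^2])$ and constant scale. If $r'\ge r$, Bernstein's inequality and a union bound over the net give
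\[
\pi[g_{\hat\Theta}^2]\le C\Big(T^{-2}+\frac{(d_1+d_2)r'\ell}n\Big)\le\frac{\gamma^2}{128G},
\]
except with probability $T^{-3}$. So some $r'\le2r$ is accepted, and the phase lasts $\widetilde O(\Gamma_r/\eps^2)$ rounds.

\paragraph{Elimination.} After acceptance, keep the arms for which $\ip x{\hat\Theta}$ is within $2\eps$ of its maximum over $\cA$. Outside an event of total probability $O(1/T)$, every accepted candidate is $\eps$-accurate on $\cA$. An optimal arm then survives, and every survivor has gap at most $4L_\mu\eps$.

The phase with accuracy $\eps$ therefore costs $\widetilde O(\min\{\Gamma_r/\eps,\eps T\})=\widetilde O(\sqrt{\Gamma_rT})$. There are $O(\ell)$ phases, which proves the theorem.
\end{proof}

\end{document}
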